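# A Complete Class Theorem for Divide-and-Conquer Regression on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy samples of a function on the sphere are stored on $m$ servers, each holding $n$ quasi-uniform sites. Every server runs an arbitrary algorithm, and the outputs are averaged. We determine, up to constants and for all $m$ and $n$, what such estimators can achieve in $L^q$, $2\le q<\infty$. First, we find their minimax rate on every Sobolev ball $W_p^\gamma$ with $1<p\le q$ and $\gamma>d/p$. If $p<q$, this rate matches that of the pooled data only for bounded $m$. Second, we construct a one-parameter family of averaged needlet estimators which is a complete class: every averaging estimator is matched, up to constants, by one member of the family on all these balls with $p\le2$ simultaneously. This gives the exact price of unknown smoothness, including logarithmic factors.

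## 1 Introduction

Satellite missions and monitoring networks measure fields at fixed positions on the sphere, and the measurements often stay on separate servers. The divide-and-conquer method fits a function on each server and averages the fits. It needs one transmission per server and no coordination during fitting.

Averaging preserves the optimal rate of kernel ridge regression [2, 3] and of filtered hyperinterpolation [4] when the number of servers is moderate. For deterministic spherical data, Feng, Lin and Zhou [1] proved this for distributed weighted regularized least squares (DWRLS), and Lin [5] extended it to spectral filters. In these results the local estimators are linear and are tuned with knowledge of the smoothness. For unknown smoothness, [1] suggests cross-validating on each server and extrapolating the selected parameter to the total sample size.

On a single machine, nonlinear estimators adapt to unknown smoothness and outperform linear ones on spatially inhomogeneous functions [13, 14]. This paper asks how much of that advantage survives averaging when the local algorithms are unrestricted.

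The answer rests on two observations. A server that cannot detect a signal can contribute to its recovery only by also passing on noise, and this noise appears even when the target is zero. Conversely, a family of local tests is enough to decide how much noise to pass on. The risk at the zero function therefore governs what is possible on every Sobolev ball.

We make three contributions. We find the minimax rate of averaging for known smoothness (Theorem 1). We characterize the collections of rates that one averaging estimator can attain simultaneously, and give estimators attaining them (Theorem 2). Finally, we deduce when local tuning can succeed (Corollary 1).

Section 2 describes the model and the estimators. Section 3 states the results and compares them with earlier work. Section 4 develops three tools, and Section 5 proves the theorems. A quadrature estimate is proved in the Appendix.

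## 2 Averaging Estimators on the Sphere

Let $d\ge2$ and give $\mathbb S^d$ its normalized surface measure. Server $j\in\{1,\dots,m\}$ holds sites $\Lambda_j=\{x_{i,j}\}_{i=1}^n$ and responses
$$
y_{i,j}=f(x_{i,j})+\varepsilon_{i,j},
$$
where the $\varepsilon_{i,j}$ are independent standard Gaussian variables. Put $N=mn$. The mesh norm of a set is the largest distance from a point of $\mathbb S^d$ to that set. We assume, for a fixed $\tau$, that:

- each $\Lambda_j$ has mesh norm at most $\tau n^{-1/d}$, and its points are at least $\tau^{-1}n^{-1/d}$ apart;
- $\Lambda=\bigcup_j\Lambda_j$ has mesh norm at most $\tau N^{-1/d}$.

Fix $q\in[2,\infty)$.

**Definition.** An *averaging estimator* is $\bar f=m^{-1}\sum_j\hat f_j$, where $\hat f_j\in L^q$ is any measurable function of the responses on server $j$ and of that server's independent randomization.

The local rules may differ between servers and may depend on $m$, $n$ and all the sites. Deterministic weights can be absorbed into them. The definition thus covers all linear estimators, DWRLS with any local parameter choice, and averages of locally trained neural networks.

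### 2.1 Sobolev spaces and needlets

Let $\|f\|_{\gamma,p}=\|(I-\Delta)^{\gamma/2}f\|_p$ be the norm of $W_p^\gamma$. We always assume $1<p\le q$ and $\gamma>d/p$. The space $W_2^\gamma$ is the native space of the kernels in [1]. Define
$$
R(\bar f,f)=\big(E_f\|\bar f-f\|_q^q\big)^{1/q},\qquad R_{\gamma,p}(\bar f)=\sup_{\|f\|_{\gamma,p}\le1}R(\bar f,f).
$$
Constants in $\lesssim$ and $\asymp$ depend only on $d,\tau,q,\gamma,p$. We use the exponents
$$
s=\frac\gamma d,\qquad \alpha=s-\frac1p+\frac1q,\qquad q_0=p(2s+1).
$$

Let $\Pi_k$ denote the spherical polynomials of degree at most $k$, and put $D_\ell=2^{\ell d}$. We use the needlet Parseval frame $\{\psi_\xi:\xi\in X_\ell,\ \ell\ge0\}$ of [17]. Here $|X_\ell|\asymp D_\ell$, and $\psi_\xi\in\Pi_{2^\ell}$ for $\xi\in X_\ell$. Write $f_\ell=\sum_{\xi\in X_\ell}\langle f,\psi_\xi\rangle\psi_\xi$. The operators $V_Jf=\sum_{\ell\le J+1}f_\ell$ are zonal convolutions, fix $\Pi_{2^J}$, and are uniformly bounded on every Lebesgue space.

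Each $\xi\in X_\ell$ has an associated cap $\Omega_\xi$ of measure $\asymp D_\ell^{-1}$, and the caps of one level have bounded overlap. For an array $c=(c_\xi)$ put
$$
\tilde c_\ell=D_\ell^{1/2}\sum_{\xi\in X_\ell}|c_\xi|\mathbf 1_{\Omega_\xi},\qquad\text{so that}\qquad \|\tilde c_\ell\|_p\asymp D_\ell^{1/2-1/p}\|(c_\xi)_{\xi\in X_\ell}\|_p .
$$
The needlet characterization of Triebel–Lizorkin spaces [17, Section 4] contains the following.

**Lemma 1.** For $1<v<\infty$, every array satisfies $\|\sum c_\xi\psi_\xi\|_v\le C_v\|\sum_\ell\tilde c_\ell\|_v$. If $c_\xi=\langle f,\psi_\xi\rangle$, then $\|\sup_\ell D_\ell^s\tilde c_\ell\|_p\lesssim\|f\|_{\gamma,p}$.

We also need positive quadrature. The rule below comes from [18], applied to a maximal $n^{-1/d}$-separated subset. Inequality (1) is from [19].

**Lemma 2.** A finite set with mesh norm at most $\tau n^{-1/d}$ carries weights $0\le w_i\le c_1/n$ that integrate exactly all polynomials of degree at most $c_0n^{1/d}$. Here $c_0,c_1$ depend only on $d,\tau$. For $1\le v<\infty$ and $g\in\Pi_k$,
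$$
\sum_iw_i|g(x_i)|^v\le C_v\max\{1,k^d/n\}\,\|g\|_v^v. \tag{1}
$$

### 2.2 Distributed needlet thresholding

The estimator $\bar f_K$ has one parameter $K\ge1$, the number of coefficients, up to a constant, that are never thresholded. For $D\ge K$ put
$$
L(D)=\log(eD/K),\qquad P(D)=Dm^{-q/2}+\sqrt{DL(D)} .
$$
For integers $k\ge0$ let
$$
t_k=2\sqrt k,\qquad \chi_k(y)=1-\exp\{-(|y|-t_k)_+^2\}.
$$
Soft thresholding is $\eta_t(y)=\operatorname{sign}(y)(|y|-t)_+$.

Suppose first that $K\le n$. Let $J$ be the largest integer with $2^{J+2}\le c_0n^{1/d}$, and let $\sigma=\sqrt{2c_1/n}$. Each server uses its own quadrature rule in three steps.

1. Draw independent standard Gaussian variables $\varepsilon_i'$. For all needlets of levels $\ell\le J$, compute
$$
Y_\xi=\sigma^{-1}\sum_iw_i(y_i+\varepsilon'_i)\psi_\xi(x_i),\qquad Y'_\xi=\sigma^{-1}\sum_iw_i(y_i-\varepsilon'_i)\psi_\xi(x_i).
$$

2. If $D_\ell\le K$, set $\hat k_\ell=0$. Otherwise put $T=\lceil qL(D_\ell)\rceil$ and
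$$
S_k=\sum_{\xi\in X_\ell}\chi_k(Y'_\xi),\qquad z_k=E_{f=0}S_k,\qquad \lambda_k=AP(D_\ell)e^{-k/(4q)}.
$$
Let $\hat k_\ell$ be the smallest $k<T$ with $S_k-z_k>\lambda_k$, or $T$ if there is none. The constant $A=A(d,q)$ is fixed in Section 4.2.

3. Return $\hat f_j=\sigma\sum_{\ell\le J}\sum_{\xi\in X_\ell}\eta_{t_{\hat k_\ell}}(Y_\xi)\psi_\xi$.

The average of these outputs is $\bar f_K$. We write $\bar f_K^{\,\circ}$ for the variant that omits the tests and takes $\hat k_\ell=T$ whenever $D_\ell>K$.

For $n<K\le N$, apply Lemma 2 to $\Lambda$ and define $J$ with $N$ in place of $n$. Both estimators are then the linear estimator
$$
\sum_{\ell\le J,\ D_\ell\le K}\ \sum_{\xi\in X_\ell}\Big(\sum_{i,j}w_{i,j}y_{i,j}\psi_\xi(x_{i,j})\Big)\psi_\xi .
$$
Only this case uses the sites of other servers. If $K>N$, or if $J<0$, both estimators are zero.

## 3 Main Results

### 3.1 Averaging with known smoothness

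Put
$$
\kappa=\frac{q_0-q}{q_0-p},\qquad \beta=\frac{\alpha}{2s+1-2/p},\qquad \epsilon_{\rm lin}=N^{-\alpha/(2\alpha+1)} .
$$

**Theorem 1.** Let $2\le q<\infty$, $1<p\le q$ and $\gamma>d/p$. For all $m$ and $n$, the infimum of $R_{\gamma,p}(\bar f)$ over averaging estimators is of order
$$
\epsilon_{\rm avg}(\gamma,p)=
\begin{cases}
\min\big\{\epsilon_{\rm lin},\ (nm^{\kappa})^{-s/(2s+1)}\big\},& q<q_0,\\[2mm]
\min\Big\{\epsilon_{\rm lin},\ \Big(\dfrac{\log(e+n^\beta\epsilon_{\rm lin})}{n}\Big)^{\beta}\Big\},& q\ge q_0 .
\end{cases}
$$
This rate is attained by $\bar f_K^{\,\circ}$ for a suitable $K$.

For $m=1$ we recover the classical rates $N^{-s/(2s+1)}$ and $(\log N/N)^\beta$, while $\epsilon_{\rm lin}$ is the classical rate of linear estimators [13, 14]. Theorem 1 describes the passage between them.

If $q<q_0$, then $m$ servers are worth $m^\kappa$ servers with pooled data, until a linear estimator becomes preferable. The exponent $\kappa$ falls from $1$ at $q=p$ to $0$ at $q=q_0$. If $q\ge q_0$, averaging gains at most a logarithmic factor over the better of a linear estimator and a single server.

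In particular, **for $p<q$, averaging attains the pooled rate only when $m$ is bounded.** For example, take $d=\gamma=p=2$ and $q=4$. The pooled rate is $N^{-1/3}$, whereas the best averaging rate is $\min\{N^{-1/3}m^{1/6},N^{-3/10}\}$.

The closest negative results concern particular local algorithms. Shang and Cheng [6] found the admissible number of machines for smoothing splines. Banerjee, Durot and Sen [7] showed that averaging isotonic estimators can worsen the maximal risk. The lower bound in Theorem 1 covers every local algorithm and every arrangement of sites allowed in Section 2.

### 3.2 Averaging with unknown smoothness

For $D\ge1$ define
$$
W(D)=n^{-1/2}D^{1/2-1/q},\qquad r(D)=\sqrt n\,D^{-(s+1/2-1/p)},\qquad Q=\min\{r^p,r^q\},\qquad G=W^qQ .
$$
At a level with $D$ coefficients, $r$ is the radius of the Sobolev ball in units of the local noise. The factor $W$ converts coefficient errors in these units into $L^q$ errors. Note that
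$$
Wr=D^{-\alpha},\qquad W^qr^p=n^{-(q-p)/2}D^{-(q_0-q)/2},\qquad W^qDm^{-q/2}=(D/N)^{q/2}. \tag{2}
$$
Set
$$
\Phi_K(\gamma,p)=
\begin{cases}
\sup_{D\ge K}W(D)\min\{Q(D),P(D)\}^{1/q},&q<q_0,\\[1mm]
\sup_{D\ge K}W(D)\min\{r(D),\sqrt{L(D)}\},&q\ge q_0 .
\end{cases}
$$
The following is our main result.

**Theorem 2.** Let $2\le q<\infty$, and let $m$ and $n$ be arbitrary.

(i) Let $\bar f$ be an averaging estimator with $R(\bar f,0)<\infty$, and put $K=\max\{1,NR(\bar f,0)^2\}$. Then, for all $1<p\le q$ and $\gamma>d/p$,
$$
R_{\gamma,p}(\bar f)\gtrsim\sqrt{K/N}+\Phi_K(\gamma,p).
$$

(ii) For every $K\ge1$, the estimator $\bar f_K$, which does not use $\gamma$ or $p$, satisfies
$$
R_{\gamma,p}(\bar f_K)\lesssim\sqrt{K/N}+\Phi_K(\gamma,p)
$$
for all $1<p\le2$ and $\gamma>d/p$.

Consequently, for every averaging estimator $\bar f$ there is a single $K$ such that $R_{\gamma,p}(\bar f_K)\lesssim R_{\gamma,p}(\bar f)$ for all $1<p\le2$ and $\gamma>d/p$.

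The suprema can be evaluated. Put $D_0=n^{1/(2s+1-2/p)}$ and $D_1=n^{p/(q_0-1)}$; these two symbols will not denote needlet levels below. For $q\ge q_0$,
$$
\Phi_K\asymp\min\Big\{K^{-\alpha},\ \Big(\frac{\log(e+D_0/K)}n\Big)^\beta\Big\}. \tag{3}
$$
For $q<q_0$,
$$
\Phi_K\asymp\min\Big\{G(K)^{1/q},\ \epsilon_{\rm avg}+n^{-\frac{s+\alpha}{4s+2-2/p}}\big[\log(e+D_1/K)\big]^{\frac{q_0-q}{2q(q_0-1)}}\Big\}. \tag{4}
$$
The power of $n$ in (4) is the separation rate for testing $f=0$ from $n$ observations [15]. The price of adaptation is thus the size of the signals that one server cannot detect.

**Corollary 1.** Let $1<p\le2\le q$, $d/p<\gamma_1<\gamma_2$ and $q<p(2\gamma_1/d+1)$. As $N\to\infty$, one averaging estimator can attain both $\epsilon_{\rm avg}(\gamma_1,p)$ and $\epsilon_{\rm avg}(\gamma_2,p)$ if and only if
$$
m^q\log N=O\big(N\epsilon_{\rm avg}(\gamma_1,p)^2\big).
$$

For $p=q=2$ the condition is $m^2\log N=O(N^{d/(2\gamma_1+d)})$. With known smoothness, [1] allows $m\asymp N^{(2\gamma_1-d)/(2\gamma_1+d)}$, which is larger once $\gamma_1>3d/4$. In the gap, under Gaussian noise, neither the extrapolated cross-validation rule of [1] nor any other local rule is adaptive.

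Szabó and van Zanten [8] showed that a distributed empirical Bayes rule can fail, and asked whether data-driven tuning is possible in distributed models. Theorem 2 answers this for estimators that are tuned locally and then averaged.

Another line of work limits the number of transmitted bits and allows any aggregation [9, 10, 11]. In particular, [9] identified local testing as the obstacle to adaptation with minimal communication, and found the same critical exponent as Corollary 1 gives for $p=q=2$. Our messages are unlimited and our aggregation is fixed, so those lower bounds do not apply here.

The restriction on aggregation is essential. With the quadrature rule on $\Lambda$, the empirical needlet coefficients are sums over servers. A coordinator that thresholds them *after* summation attains the pooled rate, as in distributed sparse regression [22]. We also do not claim Theorem 2(ii) for $p>2$, and we do not treat $q<2$, $q=\infty$ or unequal sample sizes.

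## 4 Estimates for Individual Servers

### 4.1 Quadrature and needlet coefficients

The first tool transfers each local problem to a Gaussian sequence model with correlated noise. Its proof is in the Appendix.

**Proposition 1.** Let $\|f\|_{\gamma,p}\le1$, and take a rule from Lemma 2 with $J\ge0$. There is a function $f^\sharp$ with
$$
\|f^\sharp\|_{\gamma,p}\lesssim1,\qquad\|f-f^\sharp\|_q\lesssim n^{-\alpha},
$$
such that $\langle f^\sharp,\psi_\xi\rangle=\sum_iw_if(x_i)\psi_\xi(x_i)$ at all levels $\ell\le J$. The vector $(\sum_iw_i\varepsilon_i\psi_\xi(x_i))_\xi$, over these levels, has covariance at most $(c_1/n)I$.

Hence $Y$ and $Y'$ are independent $\mathcal N(u,\Sigma)$ vectors, where $\Sigma\preceq I$ and $u_\xi=\langle f^\sharp,\psi_\xi\rangle/\sigma$. By Lemma 1,
$$
\|(u_\xi)_{\xi\in X_\ell}\|_p\lesssim r(D_\ell). \tag{5}
$$

### 4.2 Selection of the threshold

Step 2 scans smoothed exceedance counts, in the spirit of higher criticism [16]. Fix a level with $D=D_\ell>K$, and drop $\ell$ and $D$ from the notation.

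The Gaussian tail bound gives $z_k\le|X_\ell|e^{-2k}$. Since $D\ge e^{L-1}$, we also have $L\lesssim Pe^{-L/4}\le Pe^{-k/(4q)}$ for $k<T$. We may therefore fix $A=A(d,q)\ge2$ so that
$$
\lambda_k\ge8\sqrt{2qLz_k}+24qL,\qquad 0\le k<T. \tag{6}
$$

**Proposition 2.** Let $\mathcal E=\sum_{\xi\in X_\ell}\min\{u_\xi^2,1\}$. Then
$$
E\sum_{\xi\in X_\ell}\min\{|u_\xi|,2t_{\hat k}\}^q\lesssim\sum_{k\ge0}(k+1)^{q/2}\min\{\mathcal E,Pe^{-k/(4q)}\}, \tag{7}
$$
$$
Ee^{-\hat k}\lesssim e^{-qL}+\mathbf 1_{\{\mathcal E\ge1\}}\min\{1,\mathcal E/P\}^2. \tag{8}
$$

*Proof.* Let $\zeta_\xi\sim\mathcal N(0,v_\xi)$, where $v_\xi=\Sigma_{\xi\xi}\le1$. Put
$$
\delta_{k,\xi}=E\chi_k(u_\xi+\zeta_\xi)-E\chi_k(\zeta_\xi),\qquad \mu_k=\sum_\xi\delta_{k,\xi}=ES_k-z_k .
$$
The function $\chi_k$ is even, nondecreasing in $|y|$ and bounded by $1$, and its derivative is 2-Lipschitz. Hence $0\le\delta_{k,\xi}\le\min\{u_\xi^2,1\}$, and so $\mu_k\le\mathcal E$. Direct integration gives
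$$
\delta_{0,\xi}=(1+2v_\xi)^{-1/2}\big(1-e^{-u_\xi^2/(1+2v_\xi)}\big)\gtrsim\min\{u_\xi^2,1\}.
$$
If $k\ge1$ and $|u_\xi|\ge2t_k$, then $\delta_{k,\xi}\ge\frac12(1-e^{-4})-e^{-2}>\frac13$. Finally, $\sqrt{\chi_k}$ is 1-Lipschitz, so $\sqrt{S_k}$ is a 1-Lipschitz function of $Y'$.

To prove (7), we first check that
$$
\min\{|u_\xi|,2t_{\hat k}\}^q\lesssim\sum_{k<\hat k}(k+1)^{q/2}\delta_{k,\xi}.
$$
This is trivial if $\hat k=0$. Otherwise take the largest $k<\hat k$ with $|u_\xi|\ge2t_k$. The left side is at most $\min\{|u_\xi|,2t_{k+1}\}^q$. The lower bounds on $\delta_{k,\xi}$ now apply, using $q\ge2$ when $k=0$.

The left side of (7) is therefore at most a constant times
$$
\sum_{k<T}(k+1)^{q/2}\mu_k\Pr(S_k-z_k\le\lambda_k).
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}S_k\le4(z_k+\mu_k)$. If $\mu_k>2\lambda_k$, then Chebyshev's inequality and (6) yield
$$
\mu_k\Pr(S_k-z_k\le\lambda_k)\le16(z_k+\mu_k)/\mu_k\lesssim\lambda_k .
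$$
The bound by a multiple of $\lambda_k$ is trivial if $\mu_k\le2\lambda_k$. Together with $\mu_k\le\mathcal E$, this proves (7).

For (8), Gaussian concentration gives $\sqrt{S_k}\le\sqrt{z_k+\mu_k}+\sqrt{2qL}$ with probability at least $1-e^{-qL}$. On this event,
$$
S_k-z_k\le\tfrac32\mu_k+2\sqrt{2qLz_k}+6qL\le\tfrac32\mu_k+\tfrac14\lambda_k .
$$
Thus $\Pr(\hat k=k)\le e^{-qL}$ whenever $k<T$ and $\mu_k\le\lambda_k/2$. If instead $\mu_k>\lambda_k/2$, then $\mathcal E\ge1$ and $e^{-k/(4q)}\le\mathcal E/P$. In that case $e^{-k}\le e^{-k/2}\min\{1,\mathcal E/P\}^2$. Summing over $k<T$ and adding $e^{-T}\le e^{-qL}$ proves (8). ∎

### 4.3 A variance inequality for sums

The next bound is of Hammersley–Chapman–Robbins type. Related arguments appear in the constrained risk inequality of Brown and Low [21] and, for sparse means, in Derumigny and Schmidt-Hieber [12]. We apply the argument separately on each server, so that only the *local* signal-to-noise ratio enters exponentially.

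Let $\varphi_1,\dots,\varphi_M$ have disjoint supports, and put
$$
I_{\nu j}=\sum_i\varphi_\nu(x_{i,j})^2,\qquad \mathcal I=\sum_{\nu,j}I_{\nu j}.
$$
Let $M=kB$, and split the indices into $k$ blocks of size $B$. Under the *spike prior* on $\theta\in\mathbb R^M$, the blocks are independent. Each contains one nonzero entry, with uniform position and value $\pm a$ with equal probabilities.

**Proposition 3.** Fix $f_0$, and generate the data from $f_0+\sum_\nu\theta_\nu\varphi_\nu$ under the spike prior. Let $\bar\theta=\sum_j\hat\theta_j$, where $\hat\theta_j\in\mathbb R^M$ is computed on server $j$. Suppose that $\mathcal V=E_{f_0}\|\bar\theta\|_2^2<\infty$ and $a^2\max I_{\nu j}\le b$. Then at least one of the following holds:
$$
E\|\bar\theta-\theta\|_q^q\ge k(a/2)^q, \tag{9}
$$
$$
M^2\le4\mathcal I\mathcal V\cosh(b)\exp\{(k-1)(\cosh b-1)/B\}. \tag{10}
$$

*Proof.* If (9) fails, Hölder's inequality gives $E\langle\theta,\theta-\bar\theta\rangle\le ka^2/2$. Hence $E\langle\theta,\bar\theta\rangle\ge ka^2/2$.

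Let $\mathcal L_{j,\theta}$ be the likelihood ratio of server $j$ relative to $f_0$. Let $H_j$ be the prior average of $\theta\mathcal L_{j,\theta}$, so that $E_{f_0}H_j=0$. Under $f_0$ the $\hat\theta_j$ are independent, and their total variances sum to at most $\mathcal V$. Therefore
$$
\frac{ka^2}2\le\sum_jE_{f_0}\langle H_j,\hat\theta_j-E_{f_0}\hat\theta_j\rangle\le\Big(\mathcal V\sum_jE_{f_0}\|H_j\|_2^2\Big)^{1/2}. \tag{11}
$$
For an independent copy $\theta'$ of $\theta$,
$$
E_{f_0}\|H_j\|_2^2=E\Big[\langle\theta,\theta'\rangle\exp\Big(\sum_\nu I_{\nu j}\theta_\nu\theta_\nu'\Big)\Big].
$$
Expand the inner product over blocks. The chosen block contributes $a^2B^{-2}\sum_\nu\sinh(a^2I_{\nu j})$, where $\nu$ runs over that block. Each other block contributes a factor at most $1+(\cosh b-1)/B$. Since $\sinh x\le x\cosh b$ on $[0,b]$,
$$
\sum_jE_{f_0}\|H_j\|_2^2\le a^4B^{-2}\mathcal I\cosh(b)\exp\{(k-1)(\cosh b-1)/B\}.
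$$
Inserting this in (11) gives (10). ∎

## 5 Proofs

### 5.1 Proof of Theorem 2(i)

For each $M$, choose smooth bumps $0\le\varphi_\nu\le1$, $1\le\nu\le M$, by rescaling a fixed profile to disjoint caps of radius $\asymp M^{-1/d}$. For $f_\theta=\sum\theta_\nu\varphi_\nu$ we have
$$
\|f_\theta\|_{\gamma,p}\lesssim M^{s-1/p}\|\theta\|_p,\qquad I_{\nu j}\lesssim\max\{1,n/M\},\qquad\mathcal I\le N. \tag{12}
$$
The first bound follows by differentiation for even integer $\gamma$, and by interpolation in general. The second follows from the separation of $\Lambda_j$.

The statistics $\bar\theta_\nu=\langle\bar f,\varphi_\nu\rangle/\|\varphi_\nu\|_2^2$ are sums over servers. Hölder's inequality on each cap gives
$$
\|\bar f-f_\theta\|_q^q\gtrsim M^{-1}\|\bar\theta-\theta\|_q^q. \tag{13}
$$
For $f_0=0$, Jensen's inequality then shows that $\mathcal V/M\lesssim R(\bar f,0)^2\le K/N$. So (10) implies
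$$
M\le C_1K\cosh(b)\exp\{(k-1)(\cosh b-1)/B\}
$$
for a constant $C_1\ge1$.

Fix $D\ge K$. For an integer $1\le k\le D$, take $B=\lceil6C_1D/k\rceil$. Then $M=kB\asymp D$ and $M>2C_1Ke^{L}$. Suppose that the spike prior is supported in the unit ball and that
$$
\cosh(b)\exp\{(k-1)(\cosh b-1)/B\}\le2e^L. \tag{14}
$$
Then (10) fails, so (9) and (13) give
$$
R_{\gamma,p}(\bar f)\gtrsim a(k/D)^{1/q}. \tag{15}
$$
We use three priors. In each, $c>0$ is a sufficiently small constant.

*One spike.* Take $k=1$ and $a=c\min\{D^{1/p-s},\sqrt{DL/n}\}$. Since $D^{1/p-s}\le1$, (12) shows that the prior lies in the unit ball and that $b=L$ is admissible. Thus (14) holds, and
$$
R_{\gamma,p}(\bar f)\gtrsim W\min\{r,\sqrt L\}. \tag{16}
$$

For the other two priors, assume $r(D)>1$, which forces $D<n$. Take $a=c\sqrt{D/n}$. Then $b=1$ is admissible, and any function with at most $r^p$ such spikes lies in the unit ball. Note that $a(k/D)^{1/q}=cWk^{1/q}$.

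*Many undetectable spikes.* Take $k=\lfloor\min\{r^p,\sqrt{DL}\}\rfloor$. Then $1\le k\le D$, because $1\le L\le D$. Also $k/B\le k^2/D\le L$, so (14) holds. By (15),
$$
R_{\gamma,p}(\bar f)\gtrsim W\min\{r^p,\sqrt{DL}\}^{1/q}. \tag{17}
$$

*Randomly empty blocks.* We claim that
$$
R_{\gamma,p}(\bar f)\gtrsim W\min\{r^p,Dm^{-q/2}\}^{1/q}. \tag{18}
$$
Take $k=\lfloor\min\{r^p,Dm^{-q/2}\}\rfloor$. If $k=0$, the claim follows from (17). Otherwise, modify the spike prior by emptying each block independently with probability $1/2$. We may assume that the maximal risk is finite.

Fix one block and condition on the others, which define $f_0$. Apply Proposition 3 to the $B$ coordinates of this block, for which $\mathcal I\lesssim BN/D$. If (9) holds, the expected $\ell_q^q$ loss in the block is at least $(a/2)^q$ when it is occupied. If (10) holds, then $\mathcal V\gtrsim BD/N$. The expected loss in the block when it is empty is then at least
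$$
B(\mathcal V/B)^{q/2}\gtrsim(D/k)\,m^{-q/2}a^q\ge a^q .
$$
Averaging over the conditioning and summing over blocks gives $E\|\bar\theta-\theta\|_q^q\gtrsim ka^q$. Now (13) yields (18).

If $r\le1$, then $\min\{Q,P\}^{1/q}=r$, and (16) applies. If $r>1$, then $Q=r^p$, and (17)–(18) apply. Taking suprema over $D$ proves $R_{\gamma,p}(\bar f)\gtrsim\Phi_K$ for $q<q_0$. For $q\ge q_0$ this follows from (16) alone.

Finally, $\sqrt{K/N}=R(\bar f,0)$ if $K>1$, while $\Phi_1\ge n^{-1/2}\ge N^{-1/2}$. ∎

### 5.2 Proof of Theorem 2(ii)

For $D\ge n$ we have $r(D)\le1$. Hence $\Phi_K\ge\max\{K,n\}^{-\alpha}$. In the cases where the estimator is zero, the claimed bound is therefore $\gtrsim1$ and holds by Sobolev embedding.

For $n<K\le N$, apply Proposition 1 to the rule on $\Lambda$. By Lemma 1, each retained level contributes noise $\lesssim\sqrt{D_\ell/N}$, and each omitted level contributes $\lesssim D_\ell^{-\alpha}$. The risk is thus $\lesssim\sqrt{K/N}+K^{-\alpha}$, as required.

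Now let $K\le n$. Write $Y_\xi=u_\xi+\zeta_\xi$. The map $y\mapsto y-\eta_t(y)$ is 1-Lipschitz and bounded by $t$, so
$$
\eta_t(Y_\xi)-u_\xi=\rho_\xi+\eta_t(\zeta_\xi),\qquad|\rho_\xi|\le\min\{|u_\xi|,2t\}. \tag{19}
$$
On each server, replacing $f$ by $f^\sharp$ and discarding the levels above $J$ costs $O(n^{-\alpha})=O(\Phi_K)$. It remains to bound the two terms in (19), which we call the shrinkage and noise terms. Sums over $D$ below run over the values $2^{\ell d}$, $\ell\le J$.

*Step 1: noise.* The thresholds depend only on $Y'$. Hence the variables $\eta_t(\zeta_\xi)$ are centered, and they are independent across servers. Moreover $E|\eta_{t_k}(\zeta_\xi)|^q\lesssim e^{-k}$. For independent centered variables and $q\ge2$,
$$
E\Big|m^{-1}\sum_jZ_j\Big|^q\lesssim m^{-q/2}\max_jE|Z_j|^q.
$$
By Lemma 1, the averaged noise at one level therefore contributes at most a constant times
$$
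W\big(Dm^{-q/2}\max_jEe^{-\hat k}\big)^{1/q}.
$$
By (2), the levels $D\le K$ contribute $O(\sqrt{K/N})$ in total. So does the term $e^{-qL}$ in (8), since $\sqrt{D/N}\,e^{-L}\le\sqrt{K/N}\sqrt{K/D}$.

For the other term in (8), use $p\le2$ and (5) to obtain $\mathcal E\lesssim r^p$. If $\mathcal E\ge1$, then $r\gtrsim1$, and so $\mathcal E\lesssim Q$. The remaining contribution is thus at most a constant times
$$
\sum_{D>K}W\min\{P,Q\}^{1/q}\min\{1,Q/P\}^{1/q}. \tag{20}
$$

We have $W\min\{P,Q\}^{1/q}\le\Phi_K$ for all $D\ge K$. For $q<q_0$ this is the definition. For $q\ge q_0$, (2) shows that $WQ^{1/q}$ is largest at $D=\max\{K,D_0\}$, where it equals $W\min\{r,\sqrt L\}$.

Where $P\le Q$, the terms of (20) increase geometrically. Where $P>Q$, they are bounded by $\Phi_K(Q/P)^{1/q}$, which decreases geometrically. Hence (20) is $O(\Phi_K)$.

*Step 2: shrinkage for $q<q_0$.* By Minkowski's inequality it suffices to treat one server. Its shrinkage term contributes $\lesssim\sum_{D>K}b_D^{1/q}$, where $b_D=W^qE\sum_\xi|\rho_\xi|^q$ and $\xi$ runs over that level.

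By (2), $D^{\vartheta}G(D)$ is nonincreasing for $\vartheta=\min\{q\alpha,(q_0-q)/2\}>0$. Since $t_T\lesssim\sqrt L$, (5) and (19) give $b_D\lesssim L^{q/2}G(D)$. Therefore
$$
\sum_{D>K}b_D^{1/q}\lesssim G(K)^{1/q}. \tag{21}
$$
If $Q(K)\le P(K)$, the right side is at most $\Phi_K$, and we are done.

Otherwise let $D_*>K$ solve $Q(D_*)=P(D_*)$. Since $P\ge1$, we have $Q=r^p$ at $D_*$, and $\Phi_K^q=G(D_*)$. For $D\le D_*$, (7) gives $b_D\lesssim W^qP$. These levels contribute $O(\Phi_K)$ by geometric growth.

For $D>D_*$ we have $P(D)\le P(D_*)D/D_*$, and hence $P/r^p\le(D/D_*)^{q_0/2}$. Apply $\min\{x,y\}\le x^{1-\delta}y^\delta$ in (7), with $\delta=\vartheta/q_0$. This gives
$$
b_D\lesssim W^qr^p(P/r^p)^\delta\le\Phi_K^q(D_*/D)^{\vartheta/2}.
$$
These levels also contribute $O(\Phi_K)$.

*Step 3: shrinkage for $q\ge q_0$.* Put $D_*=K$ if $r(K)\le1$. Otherwise let $D_*>K$ solve $r=\sqrt L$. In both cases $\Phi_K=D_*^{-\alpha}$. Since $|\rho_\xi|\le|u_\xi|$, the levels $D>D_*$ contribute $\lesssim\sum_{D>D_*}D^{-\alpha}\lesssim\Phi_K$.

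For the levels $K<D\le D_*$ we sum pointwise, as in Hedberg's argument [23]. This avoids an extra logarithm at $q=q_0$. Put
$$
h=\sqrt{L(D_*)/n}=D_*^{-(s+1/2-1/p)}.
$$
Apply Lemma 1 to $f^\sharp$ and use (19). There is a function $F$ with $\|F\|_p\lesssim1$ such that the array $c_\xi=\sigma\rho_\xi$ satisfies $\tilde c_\ell\lesssim\min\{D_\ell^{-s}F,hD_\ell^{1/2}\}$ on these levels. Summing the two geometric sequences gives
$$
\sum_{K<D_\ell\le D_*}\tilde c_\ell\lesssim\min\big\{(h^{2s}F)^{1/(2s+1)},\ hD_*^{1/2}\big\}.
$$
The $q$-th power of the right side is at most
$$
h^{2sp}F^p\,(hD_*^{1/2})^{q-q_0}=D_*^{-q\alpha}F^p .
$$
Integrating and applying Lemma 1 again bounds this contribution by $O(\Phi_K)$. ∎

The assumption $p\le2$ was used only through the bound $\mathcal E\lesssim r^p$, which is not needed for $\bar f_K^{\,\circ}$. Using (21) when $q<q_0$, the same proof gives, for every $1<p\le q$,
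$$
R_{\gamma,p}(\bar f_K^{\,\circ})\lesssim\sqrt{K/N}+
\begin{cases}G(K)^{1/q},&q<q_0,\\ \Phi_K,&q\ge q_0.\end{cases} \tag{22}
$$

### 5.3 Proof of Theorem 1 and of (3)–(4)

*The case $q<q_0$.* By (2), the equation $G(K)=(K/N)^{q/2}$ has the solution
$$
K_*=\min\{N^{1/(2\alpha+1)},\ (nm^{q/p})^{1/(2s+1)}\}=N\epsilon_{\rm avg}^2\ge1 .
$$
The upper bound is (22) with $K=K_*$. For the lower bound, apply Theorem 2(i). If $K\ge K_*$, then $\sqrt{K/N}\ge\epsilon_{\rm avg}$. If $K<K_*$, the choice $D=K_*$ gives $\Phi_K\ge\epsilon_{\rm avg}$.

To obtain (4), treat the two summands of $P$ separately. The first contributes $\min\{G(K)^{1/q},\epsilon_{\rm avg}\}$. The second contributes $G(K)^{1/q}$ if $K\ge D_1$. If $K<D_1$, its supremum is attained where $r^p=\sqrt{DL}$, that is, where $(D_1/D)^{q_0-1}=L(D)$. At this point $L\asymp\log(eD_1/K)$. Substitution in (2) gives (4).

*The case $q\ge q_0$.* If $K\ge D_0$, then $\Phi_K=K^{-\alpha}$. Otherwise the point $D_*$ of Step 3 satisfies $(D_0/D_*)^{2s+1-2/p}=L(D_*)$. Hence $L(D_*)\asymp\log(eD_0/K)$. Since $D_0^{-\alpha}=n^{-\beta}$, this proves (3).

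By (22) and Theorem 2(i), it remains to minimize $\sqrt{K/N}+\Phi_K$. The first term increases in $K$ and the second does not. Put $K_{\rm lin}=N^{1/(2\alpha+1)}$. If $K_{\rm lin}\ge D_0$, the two terms agree at $K_{\rm lin}$, and the minimum has order $\epsilon_{\rm lin}\le n^{-\beta}$.

Otherwise put $x=D_0/K_{\rm lin}>1$, so that $\epsilon_{\rm lin}=n^{-\beta}x^\alpha$. Considering $K\ge K_{\rm lin}$ and $K\le K_{\rm lin}$ separately shows that the minimum is $\gtrsim n^{-\beta}\log^\beta(ex)$. This order is attained at $K=Nn^{-2\beta}$. Indeed $K\ge1$ because $\beta\le1/2$, and $D_0/K=x^{1+2\alpha}$. In both cases the minimum has order $\epsilon_{\rm avg}$. ∎

### 5.4 Proof of Corollary 1

Let $K_i=N\epsilon_{\rm avg}(\gamma_i,p)^2$. The formula for $K_*$ gives $N^c\le K_1/K_2\le N$ for some $c>0$. Let $Q$ and $G$ refer to $\gamma_1$, so that $Q(K_1)=K_1m^{-q/2}$.

Suppose that $m^q\log N=O(K_1)$, and take $K=K_2$. Then $P(K_1)\asymp Q(K_1)$. Since $G$ decreases and $W^qP$ increases, $\Phi_K(\gamma_1,p)\lesssim\sqrt{K_1/N}$. Also $\Phi_K(\gamma_2,p)\le\sqrt{K_2/N}$. By Theorem 2(ii), $\bar f_{K_2}$ attains both rates.

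Conversely, an estimator attaining the rate for $\gamma_2$ has $K\lesssim K_2$. Suppose that $m^q\log N/K_1\to\infty$ along a subsequence. Fix $y>1$ and put $D=K_1/y$. For large $N$ in the subsequence we have $D\ge K$, $L(D)\gtrsim\log N$ and $P(D)\ge Q(D)$. Therefore
$$
\Phi_K(\gamma_1,p)\ge G(K_1/y)^{1/q}\ge y^{\vartheta/q}\epsilon_{\rm avg}(\gamma_1,p).
$$
Since $y$ is arbitrary, Theorem 2(i) shows that the rate for $\gamma_1$ is not attained. ∎

## Appendix: Proof of Proposition 1

We use the Bernstein and Nikolskii inequalities for spherical polynomials [20]. Lemma 1 gives $\|f_\ell\|_p\lesssim D_\ell^{-s}$. Since $s>1/p$, the series $g=f-V_Jf=\sum_{\ell>J+1}f_\ell$ converges uniformly, and $\|g\|_q\lesssim n^{-\alpha}$. By (1),
$$
\Big(\sum_iw_i|g(x_i)|^p\Big)^{1/p}\lesssim\sum_{\ell>J+1}(D_\ell/n)^{1/p}D_\ell^{-s}\lesssim n^{-s}.
$$
Write $V_J(x,x')$ for the kernel of $V_J$, and put
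$$
H=\sum_iw_ig(x_i)V_J(x_i,\cdot),\qquad f^\sharp=V_Jf+H .
$$
For $h\in L^{p'}$, where $p'$ is the conjugate exponent, Hölder's inequality and (1) give
$$
|\langle H,h\rangle|=\Big|\sum_iw_ig(x_i)(V_Jh)(x_i)\Big|\lesssim n^{-s}\|h\|_{p'} .
$$
Thus $\|H\|_p\lesssim n^{-s}$. Since $H\in\Pi_{2^{J+1}}$, it follows that $\|H\|_{\gamma,p}\lesssim1$ and $\|H\|_q\lesssim n^{-\alpha}$. The operator $V_J$ commutes with $\Delta$, so both norm bounds on $f^\sharp$ follow.

For a needlet of level at most $J$, we have $V_J\psi_\xi=\psi_\xi$, and the rule integrates $(V_Jf)\psi_\xi$ exactly. Hence
$$
\langle f^\sharp,\psi_\xi\rangle=\sum_iw_i(V_Jf+g)(x_i)\psi_\xi(x_i)=\sum_iw_if(x_i)\psi_\xi(x_i).
$$
Finally, let $h=\sum c_\xi\psi_\xi$, with the sum over levels at most $J$. Exactness and the Parseval frame property give
$$
\operatorname{Var}\sum_iw_i\varepsilon_ih(x_i)\le\frac{c_1}n\sum_iw_ih(x_i)^2=\frac{c_1}n\|h\|_2^2\le\frac{c_1}n\|c\|_2^2 .
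$$
This is the covariance bound. ∎
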